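\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tt}{\widetilde{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf Optimal Error Bounds for Non-Convex Compressed Sensing\\ with Partial Support Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We sharpen the error bound of Ghadermarzy, Mansour and Y{\i}lmaz for weighted $\ell_p$ minimization, $0<p<1$. Their bound involves the $\ell_p$ quasi-norm of the whole tail of the signal. We prove that, with $n$ measurements, only the $n+1$ largest tail entries need to be measured in $\ell_p$, while the others can be measured in $\ell_1$. The hypothesis and the constants are unchanged, and in dimension $N$ the gain can be of order $(N/n)^{1/p-1}$. For non-degenerate weights the new bound, with other explicit constants, holds up to the optimal restricted isometry threshold for exact recovery. We prove a matching lower bound for every $k$-term tail, up to a constant factor and the removal of $O(k)$ further entries. For signals with random signs we replace $\ell_1$ by $\ell_2$, with no additional assumption on the matrix.
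\end{abstract}

\section{Introduction}
Compressed sensing aims to reconstruct a signal $x\in\R^N$ from measurements $y=Ax+e$, where $A$ is an $n\times N$ matrix, $n<N$, and $\|e\|_2\le\epsilon$. The signals met in practice are rarely sparse. They usually have $k$ large coefficients, on a set $T_0$, followed by a long tail $x_{T_0^c}$ of small ones. A recovery guarantee is informative only if it depends mildly on this tail.

Under the restricted isometry property (RIP), $\ell_1$ minimization has error at most $C\epsilon+Ck^{-1/2}\|x_{T_0^c}\|_1$ \cite{CRT}. The condition on $A$ can be relaxed by using the $\ell_p$ quasi-norm with $0<p<1$ \cite{Ch,SY}, or by lowering the weights on an estimate $\Tt$ of $T_0$ \cite{FMSY}. Ghadermarzy, Mansour and Y{\i}lmaz \cite{GMY} combined the two ideas in the decoder
\begin{equation}\label{dec}
\triangle_{p,w}(A,y,\epsilon,w):=\operatorname*{argmin}_{z\in\R^N}\|z\|_{p,w}\ \ \text{s.t.}\ \ \|Az-y\|_2\le\epsilon,
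\qquad w_i=\begin{cases}\omega,&i\in\Tt,\\1,&i\notin\Tt.\end{cases}
\end{equation}
Here $0\le\omega\le1$ and $\|z\|_{q,w}:=\|wz\|_q$, products of vectors being entrywise. Their main theorem bounds the error by $C\epsilon+Ck^{1/2-1/p}\|x_{T_0^c}\|_{p,w}$.

This tail term can be far larger than that of $\ell_1$ minimization. For the test signal $x_j=j^{-1.1}$ of \cite{GMY} and $p=1/2$, it has order $k^{-1.5}N^{0.9}$, which exceeds $\|x\|_2$ whenever $k\ll N^{0.6}$. In this paper we find the correct tail term for the same decoder. It depends on the number of rows of $A$, which plays no role in the usual proofs. In the example, the worst error over RIP matrices with $n\asymp k\log(N/k)$ rows turns out to have order $k^{-0.6}\log^{0.9}(N/k)$.

Section 2 recalls the known guarantees. Section 3 states the new upper and lower bounds and compares them with the earlier ones. Section 4 applies them to power-law signals and to sub-Gaussian matrices. The proofs are in Section 5.

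\section{Previous Work}
Throughout, $0<p<1$, the sets $T_0,\Tt\subseteq\{1,\dots,N\}$ are fixed, and
\[
|T_0|=k\ge1,\qquad|\Tt|=\rho k,\qquad|T_0\cap\Tt|=\alpha\rho k,\qquad G:=(T_0\cup\Tt)^c .
\]
We write $x^*$ for an arbitrary global minimizer in \eqref{dec}.

\begin{dfn}
The restricted isometry constant $\delta_s=\delta_s(A)$ is the least $\delta$ such that $\bigl|\|Az\|_2^2-\|z\|_2^2\bigr|\le\delta\|z\|_2^2$ for all $z$ with at most $s$ nonzero entries.
\end{dfn}

\subsection*{Recovery by Weighted $\ell_p$ Minimization}
Put $\gamma:=\omega^p+(1-\omega^p)(1+\rho-2\alpha\rho)^{1-p/2}$. The hypothesis of \cite{GMY} can be written as follows.
\begin{itemize}
\item[(R1)] There is $a\in\frac1k\mathbb Z$ with $a>1$, $a\ge(1-\alpha)\rho$ and
$\gamma^{2/p}(1+\delta_{ak})<a^{2/p-1}(1-\delta_{(a+1)k})$.
\end{itemize}

\begin{thm}[\cite{GMY}]\label{old}
Let $T_0$ index the $k$ largest entries of $x$ in magnitude, and let $y=Ax+e$ with $\|e\|_2\le\epsilon$. If {\rm(R1)} holds, then
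\begin{equation}\label{oldbound}
\|x^*-x\|_2^p\le C_1\epsilon^p+C_2k^{p/2-1}\|x_{T_0^c}\|_{p,w}^p .
\end{equation}
\end{thm}

Later work has concentrated on the hypothesis. Sharp conditions were found for $\ell_1$ minimization by Cai and Zhang \cite{CZ}, and at order $2k$ for $\ell_p$ minimization by Zhang and Li \cite{ZL}. Chen and Li \cite{CL} treated weighted $\ell_1$ minimization. The best conditions we know for \eqref{dec} are the bounds on $\delta_{tk}$ of Ge, Chen and Ng \cite{GCN1,GCN2,GCN3}.

To our knowledge, the error bounds derived for $p<1$ from the RIP alone are of two kinds. Either they retain the $\ell_p$ tail in \eqref{oldbound}, or they enlarge the radius $\epsilon$ until $x_{T_0}$ is feasible, as in \cite{SX}. The second approach requires prior knowledge of the size of the tail.

\subsection*{Recovery with Random Matrices}
An error bound by a constant times the $\ell_2$ tail cannot hold for all $x$ unless $n$ is proportional to $N$ \cite{CDD}. For each fixed $x$, such a bound does hold with high probability for $\ell_1$ minimization with Gaussian \cite{Wo} and sub-Gaussian \cite{DPW} matrices. Saab and Y{\i}lmaz \cite{SY} proved it for unweighted $\ell_p$ minimization when the columns are Gaussian or uniform on the sphere. Theirs is the closest earlier result to ours. These proofs replace the tail by a cheaper vector with the same measurements, an idea that we also use. They obtain that vector from a \emph{quotient property} of $A$, which the RIP does not imply.

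\section{Main Results}
To cover the later conditions all at once, let $\delta_s^*$ be the infimum of $\delta_s(B)$ over all matrices $B$ with $N$ columns for which exact recovery fails. By failure we mean that some $x$ with support $T_0$ is not the unique minimizer of $\|z\|_{p,w}$ subject to $Bz=Bx$. Our results hold under (R1), and also under the following condition.
\begin{itemize}
\item[(R2)] $\delta_s(A)<\delta_s^*$ for some $s$, and $w_{T_0}\ne0$.
\end{itemize}
Any condition $\delta_s<\bar\delta$ that guarantees exact recovery, including those of \cite{ZL,GCN1,GCN2,GCN3}, has $\bar\delta\le\delta_s^*$. We do not need to compute $\delta_s^*$. The requirement $w_{T_0}\neq0$ excludes only the case where $\omega=0$ and $T_0\subseteq\Tt$.

\subsection{Weighted $\ell_p$ Minimization with $n$ Measurements}
\begin{dfn}
For $q\in\{1,2\}$, an integer $m\ge1$ and $u\in\R^N$, let
\[
\Phi_{q,m}(u):=\max\Bigl\{\sum_i\pi_i^{1-p/q}|u_i|^p\ :\ 0\le\pi_i\le1,\ \sum_i\pi_i\le m\Bigr\}.
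\]
\end{dfn}
This functional measures the $m$ largest entries in $\ell_p$ and the others in $\ell_q$. To be precise, let $u_{[1]}\ge u_{[2]}\ge\cdots$ be the magnitudes of the entries of $u$, padded with zeros.

\begin{prop}\label{phi}
Let $U_1=\sum_{i\le m}u_{[i]}^p$ and $U_2=m^{1-p/q}\bigl(\sum_{i>m}u_{[i]}^q\bigr)^{p/q}$. Then
\[
\max\{U_1,U_2\}\le\Phi_{q,m}(u)\le\min\bigl\{U_1+U_2,\ \|u\|_p^p,\ m^{1-p/q}\|u\|_q^p\bigr\}.
\]
\end{prop}

Our main theorem is the following.

\begin{thm}\label{main}
Let the $n\times N$ matrix $A$ satisfy {\rm(R1)} or {\rm(R2)}. For every $x\in\R^N$ and every $y=Ax+e$ with $\|e\|_2\le\epsilon$,
\begin{equation}\label{newbound}
\|x^*-x\|_2^p\le C_1\epsilon^p+C_2k^{p/2-1}\,\Phi_{1,n+1}(wx_{T_0^c}).
\end{equation}
Under {\rm(R1)} the constants are those of Theorem \ref{old}, given in \eqref{const1}. Under {\rm(R2)} they are given in \eqref{const2}.
\end{thm}

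\begin{rem}
Proposition \ref{phi} and \eqref{newbound} give
\begin{equation}\label{l1}
\|x^*-x\|_2\le2^{1/p-1}\Bigl(C_1^{1/p}\epsilon+C_2^{1/p}\Bigl(\frac{n+1}{k}\Bigr)^{1/p-1}\frac{\|x_{T_0^c}\|_{1,w}}{\sqrt k}\Bigr).
\end{equation}
\end{rem}

\subsection{Signals with Random Signs}
Let $\xi$ be uniformly distributed on $\{-1,1\}^N$. On the range of $A$ define the norm
\[
\|b\|_{A,m}:=\min\bigl\{\max(\|z\|_2,\ m^{-1/2}\|z\|_1):Az=b\bigr\}.
\]
\begin{dfn}
For $K\ge1$, the matrix $A$ has the \emph{averaged quotient property} $\mathrm{AQ}(m,K)$ if $\E\|A(\xi v)\|_{A,m}\le K\|v\|_2$ for all $v\in\R^N$.
\end{dfn}
Unlike the usual quotient property, this one is automatic when $m=n$.

\begin{thm}\label{signs}
{\rm(a)} Every matrix with $n$ rows has $\mathrm{AQ}(n,2)$.

{\rm(b)} Let $A$ satisfy {\rm(R1)} or {\rm(R2)}, and $\mathrm{AQ}(m,K)$ with $m\ge k$. Fix $x\in\R^N$. With probability at least $1-e^{-m/8}$, the following holds for all $\epsilon$ and all $y=A(\xi x)+e$ with $\|e\|_2\le\epsilon$:
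\begin{equation}\label{signbound}
\|x^*-\xi x\|_2^p\le C_1\epsilon^p+k^{p/2-1}\Bigl(C_2\omega^p\|x_{\Tt\setminus T_0}\|_p^p+C_3\Phi_{2,m}(x_G)\Bigr),
\end{equation}
where $C_3=21K^3(C_2+1)/(1-2^{-p})$. With $\Phi_{1,m}$ in place of $\Phi_{2,m}$, the inequality holds for every $\xi$.
\end{thm}

\begin{rem}
Both (R1) and (R2) force $n\ge k$, so the choice $m=n$, $K=2$ is always allowed. If $|\Tt\setminus T_0|\le n$, as is the case under (R1), then with probability at least $1-e^{-n/8}$,
\begin{equation}\label{l2}
\|x^*-\xi x\|_2\le C\epsilon+C\,(n/k)^{1/p-1/2}\|x_{T_0^c}\|_{2,w},
\end{equation}
where $C$ depends only on $p,C_1,C_2$. Equivalently, one may fix the signal and randomize the signs of the columns of $A$.
\end{rem}

\subsection{Optimality of the Error Bounds}
\begin{thm}\label{lower}
There is an absolute constant $c_0$ with the following property. Let $0<\delta<1$, $|T_0\cup\Tt|\le s\le n<N$ and $n\ge c_0\delta^{-2}s\log(eN/s)$. Put $L=\lceil400s/\delta^2\rceil$. Given any $x\in\R^N$, let $v$ be $x_G$ with its $L$ largest entries in magnitude set to zero. Take $\epsilon=0$.

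{\rm(a)} There is an $n\times N$ matrix $A$ with $\delta_s\le\delta$ such that every minimizer for $y=Ax$ satisfies
\[
\|x^*-x\|_2^p\ge\tfrac1{32}\,L^{p/2-1}\,\Phi_{1,n+1}(v).
\]

{\rm(b)} There is an $n\times N$ matrix $A$ with $\delta_s\le\delta$ such that, for all $\xi\in\{-1,1\}^N$, every minimizer for $y=A(\xi x)$ satisfies
\[
\|x^*-\xi x\|_2^p\ge\tfrac1{128}(1-2^{p-1})^2\,L^{p/2-1}\sum_{i\le n+1}v_{[i]}^p .
\]
\end{thm}

\begin{rem}\label{opt}
Fix $a$ as in (R1), so that $\gamma<a^{1-p/2}$, and take $s=(a+1)k$ and $\delta$ small. These matrices then satisfy (R1), and $L=O(k)$. Thus (a) matches the tail term in \eqref{newbound} for each signal, up to a constant and the removal of $O(k)$ entries.

The choice $x=(1,\dots,1)$ in (a) shows that the power of $n/k$ in \eqref{l1} is optimal. The indicator of an $n$-element set containing $T_0\cup\Tt$, used in (b), shows the same for \eqref{l2}. For individual signals, (b) matches only the term $U_1$ of $\Phi_{2,n}$; we do not prove a lower bound by $U_2$.
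\end{rem}

\subsection{Comparison with Earlier $\ell_p$ Bounds}
The bound \eqref{newbound} is never larger than \eqref{oldbound}. It is strictly smaller as soon as $wx_{T_0^c}$ has more than $n+1$ nonzero entries. If there are $M>n+1$ of them, of equal size, the tail contribution to the bound on $\|x^*-x\|_2$ is divided by $(M/(n+1))^{1/p-1}$.

\begin{rem}
The proofs in \cite{SY,GMY} use only that $x^*$ is feasible and $\|x^*\|_{p,w}\le\|x\|_{p,w}$. These two facts cannot give \eqref{newbound}. In the setting of Theorem \ref{lower}, take $x=(1,\dots,1)$, let $J$ index the $L$ removed entries, and put $g=\beta\one_J+v$ with $L\beta^p=\|v\|_p^p$. Lemma \ref{plant} below gives a matrix with $\delta_s\le\delta$ and $Ag=0$. Then $x-g$ has both properties, while $\|g\|_2^p\ge L^{p/2-1}\|v\|_p^p$. Our results therefore rely on global minimality, and make no claim about the output of local algorithms.
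\end{rem}

\subsection{Comparison with Weighted $\ell_1$ Recovery}
Weighted $\ell_1$ minimization has error at most $C\epsilon+Ck^{-1/2}\|x_{T_0^c}\|_{1,w}$ under its own RIP condition \cite{FMSY}. By \eqref{l1}, weighted $\ell_p$ minimization loses at most a factor of order $(n/k)^{1/p-1}$ against this bound. The factor is polylogarithmic whenever $n\le k\log^{O(1)}N$.

A higher RIP order removes the loss. Let $s=(a+1)k$ and keep the denominator $D$ in \eqref{const1} bounded away from zero. Then the tail term in \eqref{l1} is at most $Cs^{1/2-1/p}n^{1/p-1}\|x_{T_0^c}\|_{1,w}$. The $\ell_1$ guarantee therefore holds for \eqref{dec} once
\[
s^{2-p}\gtrsim k^p\,n^{2-2p}.
\]
In the range of Theorem \ref{lower}, part (a) with $x=(1,\dots,1)$ shows that no smaller order suffices for all matrices.

\section{Stylized Applications}
\subsection{Compressible Signals}
Let $x_j=j^{-d}$, $T_0=\{1,\dots,k\}$ and $\epsilon=0$. Fix $a$ and $\delta$ as in Remark \ref{opt}, and let $n$ be as in Theorem \ref{lower}. For $d<1/p$, Theorem \ref{old} gives a bound of order $k^{1/2-1/p}N^{1/p-d}$.

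Suppose that $1<d<1/p$. Proposition \ref{phi} gives $\Phi_{1,n+1}(x)\lesssim n^{1-dp}$. At most $n/4$ entries of $x$ are removed in forming $v$, so $\sum_{i\le n+1}v_{[i]}^p\gtrsim n^{1-dp}$. Theorems \ref{main} and \ref{lower} now yield
\[
\sup_{A\in\R^{n\times N}:\ \delta_s(A)\le\delta}\|x^*-x\|_2\ \asymp\ k^{1/2-1/p}\,n^{1/p-d},
\]
with constants independent of $k,n,N$. This gives the rate quoted in the introduction. With random signs the same rate holds with high probability, and is optimal, in the wider range $1/2<d<1/p$. This follows in the same way from Theorems \ref{signs} and \ref{lower}(b).

\subsection{Sub-Gaussian Matrices}
\begin{prop}\label{subg}
Let the entries of $\sqrt n\,A$ be independent copies of a symmetric sub-Gaussian variable of variance one. There are $C$ and $K$, depending only on its distribution, such that if $N\ge Cn$ and $n\ge C\log^3N$, then with probability at least $1-2/N$ the matrix $A$ has $\mathrm{AQ}(m,K)$ with $m=\lceil n/\log(eN/n)\rceil$.
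\end{prop}
Fix $a$ as in Remark \ref{opt} and let $k$ be a small constant multiple of $m$. Then (R1) holds with high probability, with bounded $C_1,C_2$ \cite[Theorem 9.2]{FR}. The law of $A$ is invariant under sign changes of its columns. Hence Theorem \ref{signs} gives, for each fixed $x$ and with high probability,
\[
\|x^*-x\|_2\le C\epsilon+C\|x_{T_0^c}\|_{2,w}.
\]
This extends the $\ell_2$ tail bound of \cite{SY} to weighted decoding and, for example, to Bernoulli matrices.

\section{Proofs}
We use throughout that $t\mapsto t^p$ is subadditive on $[0,\infty)$.

\subsection{Proof of Proposition \ref{phi}}
The upper bounds follow from $\pi_i\le1$ and H\"older's inequality. Let $S$ index the $m$ largest entries of $u$, and let $v=u_{S^c}$. The choice $\pi=\one_S$ gives $\Phi_{q,m}(u)\ge U_1$. If $m\|v\|_\infty^q<\|v\|_q^q$, the choice $\pi_i=m|v_i|^q/\|v\|_q^q$ is admissible and has value $U_2$. Otherwise $U_2\le m\|v\|_\infty^p\le U_1$. \qed

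\subsection{Proof of Theorem \ref{main}}
We first need \eqref{oldbound} for all feasible vectors, wherever their largest entries lie. Under (R1) this is the argument of \cite{GMY}, which we repeat for completeness.

\begin{lem}\label{stab}
Assume {\rm(R1)} or {\rm(R2)}. Every $z$ with $\|Az-y\|_2\le\epsilon$ satisfies
\[
\|x^*-z\|_2^p\le C_1\epsilon^p+C_2k^{p/2-1}\|z_{T_0^c}\|_{p,w}^p .
\]
\end{lem}

\begin{proof}
Put $h=x^*-z$ and $E=\|z_{T_0^c}\|_{p,w}^p$. Feasibility and $\|z+h\|_{p,w}^p\le\|z\|_{p,w}^p$ give
\begin{equation}\label{cone}
\|Ah\|_2\le2\epsilon,\qquad\|h_{T_0^c}\|_{p,w}^p\le\|h_{T_0}\|_{p,w}^p+2E .
\end{equation}

\emph{Under} (R1). Split $T_0^c$ into blocks $T_1,T_2,\dots$ of size $ak$, the last possibly smaller, in decreasing order of $|h_i|$. Put
\[
X=\|h_{T_0\cup T_1}\|_2^p,\qquad Y=(ak)^{p/2-1}\|h_{T_0^c}\|_p^p,\qquad\theta=(2/p-1)^{-p/2}.
\]
Let $I$ be the symmetric difference of $T_0$ and $\Tt$. The second inequality in \eqref{cone} is equivalent to
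\[
\|h_{T_0^c}\|_p^p\le\omega^p\|h_{T_0}\|_p^p+(1-\omega^p)\|h_I\|_p^p+2E .
\]
We have $|I|=(1+\rho-2\alpha\rho)k$, and $\|h_I\|_2^p\le X$ because $|\Tt\setminus T_0|\le ak$. By H\"older's inequality,
\[
Y\le\gamma a^{p/2-1}X+2(ak)^{p/2-1}E .
\]
Since $\|h_{T_{j+1}}\|_2^p\le(ak)^{p/2-1}\|h_{T_j}\|_p^p$ for $j\geq1$, we have $\sum_{j\ge2}\|h_{T_j}\|_2^p\le Y$. The RIP then gives
\[
(1-\delta_{(a+1)k})^{p/2}X\le(2\epsilon)^p+(1+\delta_{ak})^{p/2}Y .
\]
The $i$th largest magnitude in $h_{T_0^c}$ is at most $i^{-1/p}\|h_{T_0^c}\|_p$. Summing the squares over $i>ak$ gives $\|h\|_2^p\le X+\theta Y$. Eliminating $X$ and $Y$ from these three inequalities proves the claim, with
\begin{equation}\label{const1}
C_1=\frac{2^p(1+\theta\gamma a^{p/2-1})}{D},\qquad
C_2=\frac{2a^{p/2-1}\bigl((1+\delta_{ak})^{p/2}+\theta(1-\delta_{(a+1)k})^{p/2}\bigr)}{D},
\end{equation}
where $D=(1-\delta_{(a+1)k})^{p/2}-\gamma a^{p/2-1}(1+\delta_{ak})^{p/2}>0$.

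\emph{Under} (R2). We use the principle that exact recovery for all nearby matrices implies robust recovery; compare \cite{LJG}. Let
\[
\mathcal C=\{u:\|u_{T_0^c}\|_{p,w}\le\|u_{T_0}\|_{p,w}\},\qquad\nu=\sqrt{1+\delta_s^*}-\sqrt{1+\delta_s}>0 .
\]
Take a unit vector $u\in\mathcal C$ with no zero entry on $T_0$, and put $B=A-Auu^{\mathsf T}$. Then $Bu_{T_0}=B(-u_{T_0^c})$, so exact recovery of $u_{T_0}$ fails for $B$. For $s$-sparse unit vectors $f$,
\[
\bigl|\|Bf\|_2^2-\|Af\|_2^2\bigr|\le2\sqrt{1+\delta_s}\,\|Au\|_2+\|Au\|_2^2 .
\]
Hence $1+\delta_s^*\le1+\delta_s(B)\le(\sqrt{1+\delta_s}+\|Au\|_2)^2$. Such $u$ are dense among the unit vectors of $\mathcal C$, so
\begin{equation}\label{nu}
\|Au\|_2\ge\nu\|u\|_2\qquad\text{for all }u\in\mathcal C .
\end{equation}

Put $\kappa=1-\alpha\rho+\alpha\rho\,\omega^{2p/(2-p)}$, which is positive because $w_{T_0}\neq0$. By H\"older's inequality, the maximum of $\|g\|_{p,w}$ over unit vectors $g$ supported in $T_0$ is $W=(\kappa k)^{1/p-1/2}$. Choose a maximizer with $g_ih_i\ge0$ for all $i$. Splitting $T_0$ into sets of size at most $s$ shows that $\|Ag\|_2\le M:=(\lceil k/s\rceil(1+\delta_s))^{1/2}$. Define $t\ge0$ by
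\[
(\|h\|_2+t)^p=\|h\|_2^p+2E/W^p .
\]
The function $r\mapsto(r+tW)^p-r^p$ is nonincreasing and equals $2E$ at $r=W\|h\|_2$. Since $\|h_{T_0}\|_{p,w}\le W\|h\|_2$, the reverse Minkowski inequality gives
\[
\|h_{T_0}+tg\|_{p,w}^p\ge(\|h_{T_0}\|_{p,w}+tW)^p\ge\|h_{T_0}\|_{p,w}^p+2E .
\]
Thus $h+tg\in\mathcal C$ by \eqref{cone}. Also $\|h+tg\|_2\ge\|h\|_2$, so \eqref{nu} yields $\nu\|h\|_2\le2\epsilon+Mt$. Add $M\|h\|_2$ to both sides and take $p$th powers:
\[
(\nu+M)^p\|h\|_2^p\le(2\epsilon)^p+M^p\bigl(\|h\|_2^p+2E/W^p\bigr).
\]
This proves the claim, with
\begin{equation}\label{const2}
C_1=\frac{2^p}{(\nu+M)^p-M^p},\qquad C_2=\frac{2M^p\kappa^{p/2-1}}{(\nu+M)^p-M^p}.
\end{equation}
\end{proof}

We now write $x$ as an average of signals that have the same measurements and sparse tails. This step is Carath\'eodory's theorem, a classical tool for comparing a $p$-convex body with its convex hull; see \cite{GK} for such comparisons.

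Choose $\sigma_i\in\{-1,1\}$ with $\sigma_ix_i=|x_i|$, and let
\[
\mathcal P=\Bigl\{z:\ z_{T_0}=x_{T_0},\ \ Az=Ax,\ \ \sigma_iz_i\ge0\ \text{for } i\notin T_0,\ \ \sum_{i\notin T_0}\sigma_iz_i=\|x_{T_0^c}\|_1\Bigr\}.
\]
This is a bounded polytope containing $x$. The coordinates outside $T_0$ are subject only to sign constraints and $n+1$ linear equations. Each vertex therefore has at most $n+1$ nonzero entries outside $T_0$. Write $x=\sum_j\lambda_jz^j$ as a convex combination of vertices. The sign constraints give
\begin{equation}\label{mean}
\sum_j\lambda_j|z^j_i|=|x_i|\qquad(i\notin T_0).
\end{equation}
Put
\[
R_j=\bigl(C_1\epsilon^p+C_2k^{p/2-1}\|z^j_{T_0^c}\|_{p,w}^p\bigr)^{1/p},\qquad R=\sum_j\lambda_jR_j .
\]
Every $z^j$ is feasible, so $\|x^*-z^j\|_2\le R_j$ by Lemma \ref{stab}. Hence $\|x^*-x\|_2\le R$, and we may assume $R>0$. For $i\notin T_0$ define
\[
\pi_i=\frac1R\sum_{j:\,z^j_i\ne0}\lambda_jR_j .
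\]
Then $0\le\pi_i\le1$, and $\sum_i\pi_i\le n+1$ by the sparsity of the vertices. H\"older's inequality and \eqref{mean} give
\[
\sum_j\lambda_jR_j^{1-p}\le R^{1-p},\qquad\sum_j\lambda_jR_j^{1-p}|z^j_i|^p\le(\pi_iR)^{1-p}|x_i|^p .
\]
Consequently,
\[
R=\sum_j\lambda_jR_j^{1-p}R_j^p\le R^{1-p}\Bigl(C_1\epsilon^p+C_2k^{p/2-1}\sum_{i\notin T_0}\pi_i^{1-p}|w_ix_i|^p\Bigr).
\]
The last sum is at most $\Phi_{1,n+1}(wx_{T_0^c})$. Dividing by $R^{1-p}$ proves \eqref{newbound}. \qed

\subsection{Proof of Theorem \ref{signs}}
For (a), let $P$ be the orthogonal projection onto the row space of $A\operatorname{diag}(v)$, and put $z=\operatorname{diag}(v)P\xi$. Then $Az=A(\xi v)$. Since $P_{ii}\le1$ and $\operatorname{tr}P\le n$,
\[
\E\|z\|_2^2=\sum_iv_i^2P_{ii}\le\|v\|_2^2,\qquad\E\|z\|_1\le\|v\|_2\,\E\|P\xi\|_2\le\sqrt n\,\|v\|_2 .
\]
Therefore $\E\|A(\xi v)\|_{A,n}\le2\|v\|_2$.

For (b) we pass from $\ell_1$ to $\ell_p$ by Maurey's random sparsification \cite{Pi}, in the spirit of \cite{GK,SY}. The functional $Q(z)=\|z\|_p^p+m^{1-p/2}\|z\|_2^p$ is subadditive and $p$-homogeneous.

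\begin{lem}\label{maurey}
If $A$ has $\mathrm{AQ}(m,K)$, then for every $b$ in its range
\[
\min_{Az=b}Q(z)\le\frac{10K^2}{1-2^{-p}}\,m^{1-p/2}\,\|b\|_{A,m}^p .
\]
\end{lem}
\begin{proof}
Let $\Gamma<\infty$ be the supremum of the left side over $\|b\|_{A,m}\le1$. Fix such a $b$, and choose $z$ with $Az=b$, $\|z\|_2\le1$ and $\|z\|_1\le\sqrt m$. Put $\tau=1/(8K^2\sqrt m)$.

Define a random vector $Z$ with independent entries as follows. If $|z_i|\ge\tau$, then $Z_i=z_i$. Otherwise $Z_i=\tau\operatorname{sgn}z_i$ with probability $|z_i|/\tau$, and $Z_i=0$ with the remaining probability. Then $\E Z=z$ and
\[
\E\|Z\|_p^p\le\tau^{p-1}\|z\|_1\le8K^2m^{1-p/2},\qquad\E\|Z-z\|_2^2\le\tau\|z\|_1\le\frac1{8K^2}.
\]
In particular $\E\|Z\|_2^p\le2$, so $\E Q(Z)\le10K^2m^{1-p/2}$.

Let $Z'$ be an independent copy of $Z$. The entries of $Z'-Z$ are independent and symmetric. Jensen's inequality and $\mathrm{AQ}(m,K)$ therefore give
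\[
\E\|b-AZ\|_{A,m}\le\E\|A(\xi(Z'-Z))\|_{A,m}\le K\,\E\|Z'-Z\|_2\le\tfrac12 .
\]
For every outcome, $\min_{Au=b}Q(u)\le Q(Z)+\Gamma\|b-AZ\|_{A,m}^p$. Taking expectations and then the supremum over $b$ gives $\Gamma\le10K^2m^{1-p/2}+2^{-p}\Gamma$.
\end{proof}

Let $q\in\{1,2\}$. Let $S\subseteq G$ index the $m$ largest entries of $x_G$, with $S=G$ if $|G|\le m$. Put
\[
v=x_{G\setminus S},\qquad\Phi=\Phi_{q,m}(x_G),\qquad R=m^{1/2-1/p}\Phi^{1/p},\qquad f(\xi)=\|A(\xi v)\|_{A,m}.
\]
Proposition \ref{phi} gives $\|x_S\|_p^p\le\Phi$, $\|v\|_\infty\le R/\sqrt m$ and $m^{1/2-1/q}\|v\|_q\le R$. For both values of $q$ it follows that $\|v\|_2\le R$.

If $q=1$, then $f(\xi)\le R$ for all sign vectors. If $q=2$, then $\E f\le KR$, and $f$ is convex on $\R^N$ with Lipschitz constant at most $\max(\|v\|_\infty,\|v\|_2/\sqrt m)\le R/\sqrt m$. A convex $\Lambda$-Lipschitz function of independent signs exceeds its mean by more than $t$ with probability at most $e^{-t^2/(8\Lambda^2)}$ \cite[Theorem 6.10]{BLM}. Thus $f(\xi)\le(K+1)R$ with probability at least $1-e^{-m/8}$.

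Whenever $f(\xi)\le(K+1)R$, Lemma \ref{maurey} provides $z$ with $Az=A(\xi v)$ and $Q(z)\le20K^3\Phi/(1-2^{-p})$. The vector $x'=\xi x-\xi v+z$ is feasible. Since $w_i\le1$,
\[
\|x'_{T_0^c}\|_{p,w}^p\le\omega^p\|x_{\Tt\setminus T_0}\|_p^p+\Phi+Q(z).
\]
Since $m\ge k$,
\[
\|x'-\xi x\|_2^p\le\|v\|_2^p+\|z\|_2^p\le k^{p/2-1}(\Phi+Q(z)).
\]
Apply Lemma \ref{stab} to $x'$ and use $\|x^*-\xi x\|_2^p\le\|x^*-x'\|_2^p+\|x'-\xi x\|_2^p$. This proves both assertions of (b). \qed

\subsection{Proof of Theorem \ref{lower}}
Take $c_0$ large enough that $s+L\le n/4$. As in the counterexamples of Davies and Gribonval \cite{DG}, we plant a vector in the kernel by a projection. We also append rows of small norm, which restrict the kernel and barely affect the RIP.

\begin{lem}\label{plant}
Let $g\ne0$ satisfy $\sqrt L\,\|g\|_\infty\le\|g\|_2$, and let $V\ni g$ be a subspace of codimension at most $n/2$. There is an $n\times N$ matrix $A$ with $\delta_s\le\delta$ and $g\in\ker A\subseteq V$.
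\end{lem}
\begin{proof}
Normalize $\|g\|_2=1$. Let $B$ have $n'=\lceil n/2\rceil$ rows and independent $\mathcal N(0,1/n')$ entries. For large $c_0$, we have $\delta_s(B)\le\delta/10$ with probability at least $1/2$ \cite[Theorem 9.2]{FR}. By Markov's inequality, $\|Bg\|_2\le2$ with probability at least $3/4$. Fix $B$ with both properties.

Choose $B'$ with $\lfloor n/2\rfloor$ rows, kernel $V$ and operator norm at most $\delta/10$. Form $A$ by stacking $B(\mathrm{Id}-gg^{\mathsf T})$ and $B'$. Then $g\in\ker A\subseteq V$. Every $s$-sparse unit vector $u$ has $|\langle g,u\rangle|\le\sqrt{s/L}\le\delta/20$. Hence $\bigl|\|Au\|_2-1\bigr|\le3\delta/10$, which implies $\delta_s\le\delta$.
\end{proof}

Let $J\subseteq G$ index the $L$ removed entries, so that $v=x_{G\setminus J}$. Put $\mu=\min_{i\in J}|x_i|\ge\|v\|_\infty$ and $r=\lfloor n/4\rfloor$, and note that $8r\ge n+1$. All weights on $G$ equal one. We define numbers $E$ and $\eta$ separately for the two parts.

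For (a), list $G\setminus J$ in decreasing order of $|x_i|$ and deal the indices cyclically into sets $I_1,\dots,I_r$. Put $b_j=\|v_{I_j}\|_1$, $E=\sum_jb_j^p$ and $\eta=1/2$. We have $b_j\ge v_{[j]}$ and
\[
b_j\ge\sum_{l\ge1}v_{[lr]}\ge\frac1r\sum_{i>r}v_{[i]} .
\]
So $2E\ge\Phi_{1,r}(v)$ by Proposition \ref{phi}. Dividing an admissible $\pi$ by $8$ shows that $\Phi_{1,r}(v)\ge\Phi_{1,n+1}(v)/8$. Thus $E\ge\Phi_{1,n+1}(v)/16$.

For (b), let $H\subseteq G\setminus J$ index the $r$ largest entries of $v$. Put $E=\|v_H\|_p^p$ and $\eta=(1-2^{p-1})/4$. Then $E\ge\frac18\sum_{i\le n+1}v_{[i]}^p$.

If $E=0$, any matrix from Lemma \ref{plant} will do. Otherwise define $\beta>0$ by $L\beta^p=\eta E$. Let $h$ denote the recovery error, which lies in $\ker A$. Since $(\sqrt L\beta)^p=\eta L^{p/2-1}E$ and $\eta^p\ge\eta$, it suffices to prove
\[
\|h\|_2\ge\sqrt L\,\beta\ \text{ in (a)},\qquad\|h\|_2\ge\eta\sqrt L\,\beta\ \text{ in (b)}.
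\]

\emph{Case 1: $\mu>\beta$, either part.} Apply Lemma \ref{plant} with $g=\one_J$ and $V=\{u:u_J\in\R g\}$. Then $h_J=t\one_J$ for some $t$. Since $Ag=0$, this $t$ minimizes $t\mapsto\sum_{i\in J}|\xi_ix_i+t|^p$, where all $\xi_i=1$ in (a). That function is strictly concave on $(-\mu,\mu)$, so it has no minimum there. Hence $|t|\ge\mu>\beta$.

\emph{Case 2: $\mu\le\beta$, part} (a). Put $g=\beta\one_J+v$, and let $\sigma_i\in\{-1,1\}$ satisfy $\sigma_ix_i=|x_i|$. Let $V$ consist of the vectors $u$ that vanish on $T_0\cup\Tt$ and satisfy, for some $t\in\R$,
\[
u_J=t\beta\one_J,\qquad\sum_{i\in I_j}\sigma_iu_i=tb_j\quad(1\le j\le r).
\]
Then $g\in V$, $\|g\|_\infty=\beta$, and $V$ has codimension at most $s+L+r\le n/2$. Take $A$ from Lemma \ref{plant}, and let $t$ be the parameter of $h\in V$. Subadditivity gives
\[
\|(x+h)_{I_j}\|_p^p\ge|1+t|^pb_j^p,\qquad|x_i+t\beta|^p\ge|x_i-\beta|^p-|1+t|^p\beta^p\quad(i\in J).
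\]
Since $x-g$ vanishes on $G\setminus J$, summation yields
\[
\|x+h\|_{p,w}^p\ge\|x-g\|_{p,w}^p+|1+t|^p(E-L\beta^p).
\]
The vector $x-g$ is feasible and $E>L\beta^p$. Minimality of $x+h$ forces $t=-1$, so $\|h\|_2\ge\sqrt L\beta$.

\emph{Case 3: $\mu\le\beta$, part} (b). Apply Lemma \ref{plant} with $g=\beta\one_J+v_H$ and $V=\{u:u_{J\cup H}\in\R g\}$. This matrix does not depend on $\xi$. We have $h_{J\cup H}=tg$, where $t$ minimizes
\[
\varphi(t)=\sum_{i\in J\cup H}|\xi_ix_i+tg_i|^p .
\]
For $i\in H$, the two numbers $|\xi_ix_i\pm g_i|$ are $0$ and $2|x_i|$. Therefore
\[
\tfrac12\bigl(\varphi(1)+\varphi(-1)\bigr)\le\|x_J\|_p^p+L\beta^p+2^{p-1}E=\|x_J\|_p^p+(1-3\eta)E .
\]
For $|t|\le\eta$, on the other hand,
\[
\varphi(t)\ge\|x_J\|_p^p-L\beta^p+(1-\eta)^pE\ge\|x_J\|_p^p+(1-2\eta)E .
\]
So the minimizer has $|t|>\eta$, and $\|h\|_2\ge\eta\sqrt L\beta$. \qed

\subsection{Proof of Proposition \ref{subg}}
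Put $\ell=\log(eN/n)$. The constants below depend only on the distribution. With probability at least $1-2/N$, the following three statements hold.
\begin{enumerate}
\item Every $b\in\R^n$ equals $Az$ for some $z$ with $\|z\|_1\le C\sqrt m\max(\|b\|_2,\sqrt\ell\,\|b\|_\infty)$. This is the quotient property of \cite{LPRT}. By \cite[Theorem 5(a)]{KKR} it fails with probability at most $2e^{-2n}$.
\item $\delta_r\le1/2$ for $r=\lceil cm\rceil$. This fails with probability at most $2e^{-cn}$ \cite[Theorem 9.2]{FR}.
\item $\max_{i,j}|A_{ij}|\le C\sqrt{(\log N)/n}$. By a union bound, this fails with probability at most $1/N$.
\end{enumerate}
Splitting $z$ into blocks of size $r$ by decreasing magnitude, statement 2 gives $\|z\|_2\le\sqrt2\,\|Az\|_2+(1+\sqrt3)\|z\|_1/\sqrt r$. Together with statement 1, this yields
\[
\|b\|_{A,m}\le C\bigl(\|b\|_2+\sqrt\ell\,\|b\|_\infty\bigr).
\]
Take $b=A(\xi v)$ and average over $\xi$. Statement 2 gives $\E\|b\|_2^2\le\frac32\|v\|_2^2$. Statement 3 and the standard bound for the maximum of $n$ Rademacher sums give
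\[
\E\|b\|_\infty\le C\sqrt{\log(2n)\log N/n}\;\|v\|_2 .
\]
Since $\ell\log(2n)\log N\le\log^3N\le n$, we obtain $\E\|A(\xi v)\|_{A,m}\le K\|v\|_2$. \qed

\end{document}
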